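# Backward transfer entropy and the least heat of a black box coupled to a Markov system

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The backward transfer entropy enters the second law for a subsystem as a term in an inequality. We ask the converse question. Given the joint statistics of the input and output of a black box, what is the least heat released by any classical device that produces them, allowing arbitrary hidden memory and arbitrarily slow driving? We answer this when the box takes turns with a fully observed Markov system, with or without feedback. For finite alphabets, the least heat is the minimum of a counterfactual backward transfer entropy, minus the transfer entropy. It equals the ordinary backward minus forward transfer entropy, against every Markov partner, exactly when future inputs cannot change what the outputs reveal about the past. The same equality holds for nondegenerate Gaussian time series, which gives a closed formula for stable linear sensors of a first-order autoregressive signal. For uniformly mixing finite-state sensors without feedback and with coupling strength $\epsilon$, it holds up to $O(\epsilon^3)$ per step, and this exponent is sharp. In general the counterfactual term is needed: a time-symmetric series with no forward or backward transfer entropy can cost the full Landauer heat of its input per step.

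## Introduction

An experiment on a sensor or a controller usually delivers two time series, an input and an output, and leaves the internal states unseen. The influence between such series is measured by the transfer entropy (TE) [1] and by its sum, the directed information [2]. Stochastic thermodynamics relates these and similar measures to heat [3–5].

Ito [6] studied the TE of the time-reversed series, the backward transfer entropy (BTE). He bounded the entropy change of a subsystem and its bath from below by BTE minus TE, and interpreted BTE as a loss of benefit in thermodynamics and in gambling. Related inequalities appear in Refs. [7, 8]. These results bound the heat of a given mechanism. Since many mechanisms produce the same time series, they leave open whether BTE is the actual price of the observed behavior.

The optimization over mechanisms is understood in more restricted settings. For generators without input, retrodictive memories are optimal [9, 10], and so are long buffers of precomputed outputs [11]. Thompson *et al.* [12] found the least work of a classical agent whose memory is a function of the past, with independent inputs and with outputs written on a tape. Fiderer *et al.* [13] treat feedback loops, but optimize the behavior itself. When the behavior is prescribed and the memory is arbitrary, the obstacle is that a device cannot precompute outputs that depend on inputs it has not yet received.

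In this article we solve this problem for a classical, externally driven box that alternates with a fully observed Markov partner. For finite alphabets, we express the least heat through a counterfactual BTE and characterize the response rules for which the ordinary BTE always suffices. We then show that BTE minus TE is the least heat of every nondegenerate Gaussian record in this setting. Finally, we show that BTE is the least heat of a weakly coupled, uniformly mixing sensor without feedback, up to third order in the coupling. The lower bound by BTE minus TE is of the known type [6–8]. The new results are its attainability and the exact law that replaces it when it is not attainable.

## Results

**Setting.** Two systems $\mathcal X$ and $\mathcal Y$ take turns and produce a *record*
$$Y_1,X_1,Y_2,\dots,X_n,Y_{n+1}$$
with law $p$. Alphabets are finite except in the part on Gaussian records. We write $Y_{i:j}=(Y_i,\dots,Y_j)$, and $F_k=(X_{k:n},Y_{k+1:n+1})$ for the part of the record after $Y_k$. The *partner* $\mathcal Y$ is Markov:
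$$p(y_{k+1}|y_{1:k},x_{1:k})=w_k(y_{k+1}|y_k,x_k).\tag{1}$$
The law of $Y_1$ and the kernels $w_k$ are fixed. There is *no feedback* if $w_k$ does not depend on $x_k$. The output $X_k$ may depend on the past in any way.

A *device* for $\mathcal X$ has finitely many states and starts in a state $Z_0$ independent of $Y_1$. In stroke $k=1,\dots,n+1$, the value $y_k$ is held fixed while the device goes from $Z_{k-1}$ to $Z_k$ by finitely many Markov moves. The moves may depend on time and on $y_k$. By local detailed balance, a move $z\to z'$ with transition matrix $M$ releases heat $\ln[M(z'|z)/M(z|z')]$, in units of the thermal energy. The output is $X_k=g_k(Z_k)$ for $k\le n$.

Let $\Delta S_{\mathcal{XB}}$ be the mean heat plus the change $H(Z_{n+1})-H(Z_0)$ in Shannon entropy. We define
$$Q_{\min}:=\inf\ \liminf\ \Delta S_{\mathcal{XB}},\tag{2}$$
where the infimum is over sequences of devices whose record laws converge to $p$. The devices that we construct end in their initial distribution, independent of the record. For them $\Delta S_{\mathcal{XB}}$ is pure heat, so we call $Q_{\min}$ the *least heat*. It is negative when the partner can act as a Maxwell demon.

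**Transfer entropy and backward transfer entropy.** The summed TE and BTE from $\mathcal X$ to $\mathcal Y$ are
$$T:=\sum_{k=1}^n I(X_{1:k};Y_{k+1}|Y_{1:k}),\qquad T^\dagger:=\sum_{k=1}^n I(X_{k:n};Y_k|Y_{k+1:n+1}).\tag{3}$$
Thus $T^\dagger$ is the value of $T$ for the record read backward. The second law of Ref. [6] uses simultaneous updates and one source symbol per term. We use alternating updates as in Ref. [7], and the whole source path because the box has hidden states.

**Thermodynamics of a black box.** The logical description of a device is a *machine*. It consists of finite state spaces, kernels $q_1(z_1|y_1)$ and $q_k(z_k|z_{k-1},y_k)$, and readouts $g_k$, for $k\le n$. Its Landauer cost is the familiar information flow [4, 5]
$$L(Z):=\sum_{k=1}^n\,[I(Z_k;Y_k)-I(Z_k;Y_{k+1})].\tag{4}$$
Every device has $\Delta S_{\mathcal{XB}}\ge L(Z)$, and slow driving approaches this value (Supplementary note 1). Moreover,
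$$L(Z)=T^\dagger-T+\sum_{k=1}^n I(Y_k;Z_k|F_k)\tag{5}$$
(Supplementary note 2). The excess over $T^\dagger-T$ is information about $Y_k$ that the machine stores and the later record never displays.

Some excess may be unavoidable, because the machine must be ready for inputs that never come. We describe this readiness by response functions [14]. A *plan* is a random tuple $R=(R_1,\dots,R_n)$ of functions, drawn in advance and independently of the partner's randomness, that produces $X_j=R_j(Y_{1:j})$. At time $k$ the remaining part of the plan is
$$\mathbf X_k:=\big(R_j(Y_{1:k},\,\cdot\,)\big)_{j\ge k}.$$
It lists the present output and the later outputs for *every* continuation of the input. We define the *counterfactual BTE* by putting $\mathbf X_k$ in place of $X_{k:n}$:
$$T^\dagger_{\rm cf}(R):=\sum_{k=1}^n I(\mathbf X_k;Y_k|Y_{k+1:n+1})\ \ge\ T^\dagger .\tag{6}$$

**Theorem 1.** *For every finite-alphabet record with a Markov partner,*
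$$Q_{\min}=\min_R T^\dagger_{\rm cf}(R)-T,\tag{7}$$
*where the minimum is over plans with record law $p$. This is a finite-dimensional convex problem. The least heat is additive over independent records, each with its own partner.*

A related minimization over counterfactual outcomes gives the communication cost of simulating a one-round channel [15]. Additivity shows that processing many copies together saves no heat.

The correction to BTE can be the whole cost. Let $n\ge3$, and let the inputs be independent and uniform on $\mathbb Z_m$. Draw $X_1,X_2$ uniformly and independently, and set
$$X_{k-1}+X_{k+1}=Y_kY_{k+1}\pmod m,\qquad 2\le k\le n-1.\tag{8}$$
The record is uniform on the solutions of Eq. (8), a set invariant under time reversal. Since $T=0$, also $T^\dagger=0$. However, $\mathbf X_k$ contains the values of $X_{k+1}$ for $y_{k+1}=0$ and $y_{k+1}=1$, whose difference is $Y_k$. Each term of Eq. (6) with $2\le k\le n-1$ therefore equals $\ln m$. The other two terms vanish for the plan that simply draws $X_1,X_2$. Hence
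$$Q_{\min}=(n-2)\ln m .$$
Equation (8) is a temporal version of the Popescu–Rohrlich correlation [16]. See Ref. [17] for an earlier link between such nonclassical correlations and heat.

**When the backward transfer entropy is the exact cost.** A *response rule* is a family of kernels $K_k(x_k|s_{1:k},x_{1:k-1})$ with finite input and output alphabets. It can be connected to any partner through inputs $S_k=\phi_k(Y_k)$.

Call a history $\pi=(s_{1:k},x_{1:k})$ *possible* if $K(\pi):=\prod_{j\le k}K_j>0$. Let $K^u_\pi$ be the law of $X_{k:n}$ after this history when the later inputs are fixed to the word $u=s_{k+1:n}$. We call the rule *neutral* if, for every $k$ and all words $u,v$, there is a stochastic matrix $\Lambda_{uv}$ with
$$K^v_\pi=K^u_\pi\Lambda_{uv}\quad\text{for all possible }\pi .$$
In other words, all choices of future input are equally informative about the past, in the sense of Blackwell [18]. The name follows control theory, where a neutral system is one in which probing brings no information [19].

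**Theorem 2.** *For a response rule with finite alphabets, the following are equivalent.*

1. *$Q_{\min}=T^\dagger-T$ for every finite Markov partner and all input maps $\phi_k$.*
2. *The rule is neutral.*
3. *Some machine that reads only the inputs $S_k$ follows the rule and has a state $Z_k$ that is a function of $(S_{k+1:n},X_{k:n})$ for every $k$.*

The machine in statement 3 is optimal against all Markov partners at once. It is the counterpart, with inputs, of the retrodictive generator [9]. Reversibility of a given transducer is studied in Ref. [20].

An important neutral class consists of the additive rules on a finite abelian group,
$$X_k=\xi_k+\sum_{j\le k}f_{kj}(Y_j),\qquad\text{with optimal machine}\qquad Z_k=\Big(\xi_i+\sum_{j\le k}f_{ij}(Y_j)\Big)_{i\ge k}.\tag{9}$$
The noise $\xi$ is independent of the partner's randomness and may have any correlations in time. The machine draws it first and adds each input to the outputs that the input will affect. Its state is a function of $F_k$, so the excess in Eq. (5) vanishes.

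For example, take independent fair input bits and $X_{k+1}=Y_k+\xi_{k+1}$ modulo 2, with independent, identically biased noise bits. A memory that is a function of the past must retain $Y_k$ and costs $\ln2$ per step. The least heat is only $\ln2-H(\xi_1)$ per step, and the ratio of the two is unbounded.

**Causality and Gaussian records.** For real-valued records, devices still have finitely many states, now with real readouts. Convergence in Eq. (2) means weak convergence together with convergence of second moments. For Gaussian records, $\mathcal F=2T$ is the summed Granger causality [21], and $\mathcal F^\dagger=2T^\dagger$ is the summed Granger anti-causality [6].

**Theorem 3.** *For every nondegenerate Gaussian record with a linear Gaussian Markov partner,*
$$Q_{\min}=T^\dagger-T=\tfrac12(\mathcal F^\dagger-\mathcal F).\tag{10}$$

For a stationary sensor this becomes explicit. Let $Y$ be a stationary first-order autoregression with coefficient $|\alpha|<1$ and standard Gaussian innovations. Let $X_k=\sum_{j\ge0}G_jY_{k-j}+\xi_k$, where $\xi$ is independent stationary Gaussian noise with spectrum $|B(e^{i\omega})|^2$. Assume that $G(z)=\sum_jG_jz^j$ and $B(z)$ have real coefficients and are analytic near the closed unit disc, and that $B$ has no zero there. Expand on the unit circle
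$$r(z)=\frac{G(z)}{(1-\alpha/z)B(1/z)}=\sum_{j\in\mathbb Z}r_jz^j,$$
and form the Hankel matrices $\Gamma_l=(r_{l+i+j})_{i,j\ge0}$.

**Corollary.** *The least heat per step of this sensor satisfies*
$$\lim_{n\to\infty}\frac{Q_{\min}}n=\frac12\ln\frac{\det(1+\Gamma_0^2)}{\det(1+\Gamma_1^2)}\ \le\ \frac1{4\pi}\int_{-\pi}^{\pi}\ln\big(1+|r(e^{i\omega})|^2\big)\,d\omega .\tag{11}$$
*If $G$ is replaced by the delayed response $z^dG$, the left side is nondecreasing in $d$ and converges to the right side.*

The right side is the mutual information rate. It is known that dissipation does not bound this rate [22]. Equation (11) identifies the rate as an upper limit on the least heat, approached for long delay.

For $\alpha=0$, $B=1$ and $G=b/(1-\lambda z)$ with $0<\lambda<1$, the Hankel matrices have rank one, and the least heat per step is
$$\frac12\ln\frac{(1-\lambda^2)^2+b^2}{(1-\lambda^2)^2+\lambda^2b^2}.$$
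It stays below $\ln(1/\lambda)$ while the information rate diverges with $b$.

**Weakly coupled sensors.** Consider now a nonlinear machine with finite state $U_k$, kernel $P_y(u'|u)$, readout $g$, and initial state $U_0$ independent of $Y_1$. Assume that, for all arguments,
$$P_y(u'|u)\ge a\,P_y(u'|v),\qquad P_y(u'|u)\ge(1-\epsilon)P_{y'}(u'|u),\tag{12}$$
with $0<a\le1$ and $0<\epsilon\le1/2$. The first condition is uniform mixing and the second is weak coupling. An example is a finite irreducible reaction network, run for a fixed time per stroke, whose rates are slightly modulated by the input.

**Theorem 4.** *Under Eq. (12), for every finite Markov partner,*
$$0\le Q_{\min}-(T^\dagger-T)\le\frac{2\epsilon}{a^2}\,\big[L(U)-(T^\dagger-T)\big].\tag{13}$$
*If there is no feedback, then $T=0$ and*
$$T^\dagger\le Q_{\min}\le T^\dagger+\frac{18\,n\,\epsilon^3}{a^6}.\tag{14}$$
*The exponent 3 cannot be improved.*

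For independent inputs and any fixed lag $j\ge0$, we have $T^\dagger\ge\sum_kI(Y_k;X_{k+j})$. If the laws of these pairs differ from product laws at order $\epsilon$, Pinsker's inequality makes $T^\dagger$ at least of order $n\epsilon^2$. In this linear response regime, BTE is the least heat up to a relative error $O(\epsilon)$, uniformly in the length of the record.

## Discussion

Theorem 1 determines how much heat can be inferred from a finite-alphabet record with a Markov partner. No lower bound that is valid for all devices and continuous in the record law can exceed Eq. (7). Theorems 2–4 give conditions under which the answer can be read from the record by computing TE forward and backward in time.

They also give a mechanism for the apparent anti-causality of BTE. In the horse race of Ref. [6], BTE arises from a bookmaker who sees the future. An optimal device does something similar while remaining causal: it fixes its own future noise early, so that it stores as little as possible beyond what it will later display.

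Three restrictions matter. Attainment uses an external clock and slow driving, and we do not claim it for autonomous devices or at finite speed. The whole state of the partner must be recorded and accessible to the device, so the problem with hidden states on both sides remains open. Finally, the convex problem in Eq. (7) has size doubly exponential in $n$, so for long records the explicit cases are the practical ones.

## Method

**Outline of the derivation of Theorems 1 and 2.** We draw all the randomness of a machine in advance, which turns it into a plan. The remaining plan is a function of the machine's state and of unused randomness, so it costs no more than the machine. For a neutral rule, we take as the state the normalized likelihood that the future assigns to each past. Neutrality allows this state to be generated forward in time (Supplementary notes 2 and 3).

**Outline of the derivation of Theorem 3.** The lower bound follows from the maximum entropy property of Gaussian laws. The upper bound follows by discretizing the machine (9) (Supplementary note 4).

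**Outline of the derivation of Theorem 4.** A weakly coupled machine can be rewritten so that it consults its input only with probability $\epsilon$. We let it run ahead of real time until the next consultation. By then its hidden state has usually forgotten the present one (Supplementary note 5).

## Supplementary Information

### Supplementary note 1 | Heat and the Landauer cost

This note is standard in substance; compare Ref. [23]. We write $D$ for the Kullback–Leibler divergence.

*Lower bound.* Suppose that a move $M$ takes the law $\mu$ to $\mu'$. Its mean heat plus $H(\mu')-H(\mu)$ is the divergence of $\mu(z)M(z'|z)$ from $\mu'(z')M(z|z')$, which is nonnegative. Conditioning on $Y_k$, the heat of stroke $k$ is therefore at least $H(Z_{k-1}|Y_k)-H(Z_k|Y_k)$. Summing gives
$$\Delta S_{\mathcal{XB}}\ge L(Z)+I(Z_{n+1};Y_{n+1})\ge L(Z).$$

*Attainment.* Let $\mu,\nu$ be laws on a finite set, with all entries of $\nu$ at least $c>0$. Starting from $\mu$, redraw the state successively from $\mu_i=\mu+(i/N)(\nu-\mu)$, for $i=1,\dots,N$. The mean heat is
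$$\sum_i\sum_z(\mu_i-\mu_{i-1})\ln\mu_i=H(\mu)-H(\nu)+\sum_iD(\mu_{i-1}\|\mu_i).$$
Since $\mu_i\ge ic/N$,
$$D(\mu_{i-1}\|\mu_i)\le\sum_z\frac{(\mu_i-\mu_{i-1})^2}{\mu_i}\le\frac2{ciN}.$$
The heat thus tends to $H(\mu)-H(\nu)$ as $N\to\infty$, uniformly in $\mu$ and $\nu$.

Given a machine, place its states in one finite set $\mathcal Z$, and let $Z_0,Z_{n+1}$ be uniform and independent of everything else. Replace $q_k$ by $(1-\eta)q_k+\eta/|\mathcal Z|$. Use two registers, one holding $Z_{k-1}$ and the other uniform and independent. In stroke $k$:

- Keeping the first register fixed, bring the second to $q_k(\cdot|z_{k-1},y_k)$.
- Keeping the second fixed, bring the first from its conditional law given $(z_k,y_k)$ to the uniform law.

The registers then exchange roles. As $N\to\infty$, the heat of the stroke tends to
$$H(Z_{k-1}|Z_k,Y_k)-H(Z_k|Z_{k-1},Y_k)=H(Z_{k-1}|Y_k)-H(Z_k|Y_k).$$
These terms sum to $L$, and both registers end uniform and independent of the record.

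As $\eta\to0$, the joint law converges in total variation to that of the given machine. Conditional entropies of finite variables converge with it. The same proof applies to a linear Gaussian partner. There the outputs are bounded, so fourth moments are bounded and second moments converge.

Consequently, $Q_{\min}$ is the infimum of $\liminf L$ over sequences of machines whose record laws converge to $p$.

### Supplementary note 2 | Detailed derivation of Eq. (5) and Theorem 1

*Equation (5).* Define
$$\Theta:=H(Y_1)-H(Y_{n+1})+\sum_kH(Y_{k+1}|Y_k,X_k),$$
which depends only on the record law. Expanding $H(Y_k,Y_{k+1}|Z_k)$ in both orders gives
$$I(Z_k;Y_k)-I(Z_k;Y_{k+1})=H(Y_k)-H(Y_{k+1})+H(Y_{k+1}|Y_k,Z_k)-H(Y_k|Z_k,Y_{k+1}).$$
The partner sees $Z_k$ only through $X_k$, so
$$L(Z)=\Theta-\sum_kH(Y_k|Z_k,Y_{k+1}).\tag{S1}$$
The chain rule for $H(Y_{1:n+1})$, applied in both time directions to Eq. (3), gives
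$$T^\dagger-T=\Theta-\sum_kH(Y_k|F_k).\tag{S2}$$
Given $(Z_k,Y_{k+1})$, the future $F_k$ is independent of $Y_k$. Hence $H(Y_k|Z_k,Y_{k+1})=H(Y_k|Z_k,F_k)$, and Eq. (5) follows.

*Every plan is a machine.* The table $\mathbf X_{k+1}$ is a function of $(\mathbf X_k,Y_{k+1})$, and $X_k$ is an entry of $\mathbf X_k$. Thus $\mathbf X$ is a machine. Since $X_{k:n}$ is a function of $(\mathbf X_k,Y_{k+1:n+1})$, the chain rule gives
$$T^\dagger_{\rm cf}=T^\dagger+\sum_kI(Y_k;\mathbf X_k|F_k).$$
By Eq. (5), $L(\mathbf X)=T^\dagger_{\rm cf}-T$.

*Every machine yields a plan of no greater cost.* Write $Z_1=\omega_1(Y_1)$ and $Z_k=\omega_k(Z_{k-1},Y_k)$. Here the $\omega_k$ are independent random functions whose entries have the laws $q_k$. Composing them with the readouts defines a plan with the same record.

Its table $\mathbf X_k$ is a function of $(Z_k,\omega_{k+1:n})$, and $\omega_{k+1:n}$ is independent of $(Y_k,Z_k,Y_{k+1})$. Therefore
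$$H(Y_k|\mathbf X_k,Y_{k+1})\ge H(Y_k|Z_k,\omega_{k+1:n},Y_{k+1})=H(Y_k|Z_k,Y_{k+1}).$$
By Eq. (S1), $L(\mathbf X)\le L(Z)$.

*Limits and convexity.* The law $\rho$ of a plan lies in a fixed finite-dimensional simplex, and the joint law of the plan and the record is linear in $\rho$. Thus the record law and $L(\mathbf X)$ are continuous in $\rho$. The plans with record law $p$ form a compact convex set. It is nonempty, because a machine that stores the entire past can produce $p$.

Given machines whose record laws converge to $p$, replace them by plans and pass to a convergent subsequence along which $\liminf L$ is realized. This shows that $\liminf L$ is at least the right side of Eq. (7). A minimizing plan gives the reverse inequality. Convexity follows from Eq. (S1), since $\Theta$ is fixed and conditional entropy is concave in the joint law.

*Additivity.* Let a machine $Z$ produce $p\otimes p'$ with partners $Y,Y'$. Simulating the second partner internally gives a machine for $p$ with state $(Z_k,Y'_{k+1})$. Symmetrically, $(Z_k,Y_{k+1})$ is a machine for $p'$. In Eq. (S1), $\Theta$ is additive and conditional entropy is subadditive, so $L(Z)$ is at least the sum of the costs of these two machines. Running two optimal machines side by side gives equality. ∎

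### Supplementary note 3 | Detailed derivation of Theorem 2

*Statement 3 implies 1.* The state is a function of $F_k$, so $L=T^\dagger-T$ by Eq. (5). By Theorem 1, no lower value is possible.

*Statement 1 implies 2.* Fix $k<n$ and words $u,v$. Consider the following partner. Up to time $k$, it draws independent uniform inputs and stores $Y_j=(S_{1:j},X_{1:j-1})$. It then forgets everything and draws an independent word $C$ uniformly from $\{u,v\}$. From then on its state is $C$, and it feeds in the letters of $C$. Every possible history $\pi=(Y_k,X_k)$ has positive probability.

By Theorem 1 an optimal machine $Z$ exists. By statement 1 and Eq. (5), it has $I(Y_k;Z_k|C,X_{k:n})=0$. Also, $C$ is independent of $(\pi,Z_k)$. Writing $o$ for a value of $X_{k:n}$, we obtain
$$\Pr(Z_k=z|\pi)=\sum_oK^u_\pi(o)\Pr(Z_k=z|o,C=u).$$
Since $(Z_k,C)$ screens the future from the past,
$$K^v_\pi(o')=\sum_z\Pr(Z_k=z|\pi)\Pr(o'|Z_k=z,C=v).$$
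The last factor in each formula is a stochastic matrix that does not depend on $\pi$. Their product is the required $\Lambda_{uv}$.

*Statement 2 implies 3.* Let $\mathcal P_k$ be the set of possible histories at time $k$, and let $|\cdot|$ denote the sum of the entries of a vector. Define
$$\ell_k(u,o)=\big(K^u_\pi(o)\big)_{\pi\in\mathcal P_k},\qquad \zeta_k=\frac{\ell_k}{|\ell_k|},\qquad \sigma^u_k(z)=\sum_{o:\,\zeta_k(u,o)=z}|\ell_k(u,o)|,$$
omitting words $o$ with $\ell_k=0$.

We first show that $\sigma_k^u$ does not depend on $u$, by Blackwell's argument [18]. Draw $\pi$ uniformly, draw $o$ from $K^u_\pi$, and pass $o$ through $\Lambda_{uv}$ to obtain $o'$. Then $\zeta=\zeta_k(u,o)$ and $\zeta'=\zeta_k(v,o')$ are the posterior laws of $\pi$ given $o$ and given $o'$. Hence $\zeta'=\mathbb E[\zeta|o']$, and
$$\mathbb E\|\zeta\|_2^2-\mathbb E\|\zeta'\|_2^2=\mathbb E\|\zeta-\zeta'\|_2^2\ge0.$$
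Exchanging $u$ and $v$ shows that the left side is zero. Thus $\zeta=\zeta'$ almost surely. Their laws are $\sigma_k^u/\#\mathcal P_k$ and $\sigma_k^v/\#\mathcal P_k$, so we may write $\sigma_k$.

Now fix a whole input word $s_{1:n}$, run the rule, and put $Z_k=\zeta_k(s_{k+1:n},X_{k:n})$. With $\pi_k=(s_{1:k},x_{1:k})$,
$$\Pr(X_{1:k}=x_{1:k},Z_k=z)=K(\pi_k)\,\sigma_k(z)\,z(\pi_k).\tag{S3}$$
All histories in the support of $z$ have the same last output, which we call $g_k(z)$. Thus $X_k=g_k(Z_k)$. Extend $z$ by zero to impossible histories, and define for $\pi\in\mathcal P_{k-1}$
$$\Phi_{x,s,z}(\pi)=\mathbf 1[\pi\text{ ends in }x]\;K_k(g_k(z)|\pi,s)\;z(\pi,s,g_k(z)).$$
Splitting off the first factor of the likelihood shows that $Z_{k-1}$ is the normalization of $\Phi_{X_{k-1},s_k,Z_k}$. Dividing Eq. (S3) at time $k$ by Eq. (S3) at time $k-1$ now gives
$$\Pr(Z_k=z\,|\,X_{1:k-1}=x_{1:k-1},Z_{k-1}=z')=\frac{\sigma_k(z)\,|\Phi|}{\sigma_{k-1}(z')}\,\mathbf 1\big[\Phi=|\Phi|z'\big],\tag{S4}$$
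where $\Phi=\Phi_{g_{k-1}(z'),s_k,z}$.

The right side depends only on $(z',s_k,z)$. It is normalized for every $s_k$ and every $z'$ in the support of $\sigma_{k-1}$, because any history in the support of $z'$ makes the conditioning event possible. The earlier states are functions of $(X_{1:k-1},Z_{k-1})$ and the fixed inputs. By Eq. (S3), the law of $Z_1$ depends only on $s_1$. Hence Eq. (S4) defines one machine that generates $Z_{1:n}$ with the correct law for every input word.

When this machine is connected to a partner, any path of positive probability also has positive probability with its input word held fixed. Therefore $Z_k=\zeta_k(S_{k+1:n},X_{k:n})$ still holds. ∎

### Supplementary note 4 | Detailed derivation of Theorem 3 and Eq. (11)

We may take the record to be centered. The partner has the form $Y_{k+1}=\alpha_kY_k+\beta_kX_k+e_k$, with independent nondegenerate Gaussian noises $e_k$. For a finite machine, Eqs. (S1), (S2) and (5) hold with differential entropies $h$. These are finite, because each $Y_k$ has finite variance and contains fresh Gaussian noise.

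*Lower bound.* Every machine satisfies
$$L\ge h(Y_1)+\sum_kh(e_k)-h(Y_{n+1})-\sum_kh(Y_k|F_k).\tag{S5}$$
Use the linear predictor of $Y_k$ from $F_k$ that is optimal under $p$. If its mean squared error for the machine is $v_k$, then $h(Y_k|F_k)\le\frac12\ln(2\pi e\,v_k)$. Bound $h(Y_{n+1})$ by its second moment in the same way. When second moments converge, these bounds converge to the entropies under $p$. Thus $Q_{\min}\ge T^\dagger-T$.

*Upper bound.* Regress each $X_k$ on the preceding record and eliminate the earlier outputs. This gives
$$X_k=\xi_k+\sum_{j\le k}A_{kj}Y_j,$$
where $\xi$ is a nondegenerate Gaussian vector independent of $(Y_1,e_{1:n})$.

Regard the grid $\{j/N:|j|\le N^2\}$ as a cyclic group. Let $[t]$ be $t$ rounded to a multiple of $1/N$ and reduced into this grid. Use the machine (9) with noise $[\xi_k]$ and $f_{kj}(y)=[A_{kj}y]$. Its state is a function of $F_k$, so Eq. (S5) is an equality.

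To pass to the limit, let $\hat X_k$ be $X_k$ plus an independent variable uniform on $[-1/(2N),1/(2N)]$. Replacing $X$ by $\hat X$ in $F_k$ does not change $h(Y_k|F_k)$. The density of $(\hat X,Y)$ is
$$N^n\Pr([\xi]=t)\;p(y_1)\prod_kw_k(y_{k+1}|y_k,x_k),$$
where $x=[\hat x]$ and $t_k=x_k-\sum_{j\le k}[A_{kj}y_j]$ in the group. The first factor is a cell average of the periodized density of $\xi$. Hence the whole density converges pointwise to that of $p$ as $N\to\infty$.

The first factor is also at most $Ce^{-c\|t\|^2}$, with positive constants independent of $N$. Reduction into the grid does not increase absolute values, so
$$|x_k|\le|t_k|+\sum_j|A_{kj}y_j|+k.$$
Together with the partner's recursion, this gives $\|(\hat x,y)\|\le C'(1+\|t\|+|y_1|+\|e\|)$. The densities therefore have a common Gaussian envelope. Dominated convergence gives convergence of all marginal densities, second moments and differential entropies. Thus $L\to T^\dagger-T$, which proves Theorem 3. ∎

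*The stationary formula.* Every window of the stationary sensor satisfies the assumptions of Theorem 3, with $T=0$. The $k$th term of $T^\dagger$ is
$$h(Y_0|Y_1)-h(Y_0|X_{0:n-k},Y_{1:n-k+1}).$$
By convergence of Gaussian projections, $T^\dagger/n\to I(Y_0;X_{\ge0}|Y_{>0})$.

Let $z$ act as the unit delay. Put $W_k=Y_k-\alpha Y_{k+1}$ and $\tilde X=B(1/z)^{-1}X$. Both filters and their inverses use only present and future values. The process $W$ is standard white noise, and $\tilde X=r(z)W+W'$ with an independent standard white noise $W'$. The limit therefore equals $I(W_0;\tilde X_{\ge0}|W_{>0})$.

After the contribution of $W_{>0}$ is removed, $\tilde X_i$ becomes $\sum_{j\ge0}r_{i+j}W_{-j}+W'_i$. The coefficients $r_j$ decay exponentially, so the symmetric matrices $\Gamma_l$ are Hilbert–Schmidt. Diagonalizing them gives
$$I(W_{\le0};\tilde X_{\ge0}|W_{>0})=\tfrac12\ln\det(1+\Gamma_0^2),\qquad I(W_{<0};\tilde X_{\ge0}|W_{\ge0})=\tfrac12\ln\det(1+\Gamma_1^2).$$
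Subtracting proves the equality in Eq. (11).

With a delay $d$, the limit is $I(W_0;\tilde X_{\ge-d}|W_{>0})$. This is nondecreasing in $d$ and converges to $I(W_0;\tilde X_{\mathbb Z}|W_{>0})$. The residual $W-\mathbb E[W|\tilde X_{\mathbb Z}]$ has spectrum $f=1/(1+|r|^2)$. By the Kolmogorov–Szegő formula, its one-step prediction variance, in either time direction, is $\exp\big(\frac1{2\pi}\int\ln f\,d\omega\big)$. This identifies the last limit with the right side of Eq. (11). ∎

### Supplementary note 5 | Detailed derivation of Theorem 4

We use the following contraction theorem [24]. If any two rows of a stochastic matrix $M$ are within total variation distance $\eta$, then $D(\mu M\|\nu M)\le\eta D(\mu\|\nu)$ for all laws $\mu,\nu$. In particular, $I(Y;Z)\le\eta I(Y;U)$ whenever $Y\to U\to Z$ is a Markov chain whose second step is $M$.

*The machine that runs ahead.* Fix an input value $y_0$ and let $P=P_{y_0}$. By Eq. (12),
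$$P_y=(1-\epsilon)P+\epsilon\tilde P_y$$
with $\tilde P_y$ stochastic. Flag each step $j=2,\dots,n$ independently with probability $\epsilon$. Use $\tilde P_{Y_j}$ at flagged steps and $P$ at the others. This does not change the law of $(Y,U)$.

For given $k$, let $J+1$ be the first flagged step after $k$, with $J=n$ if there is none. Define
$$Z_k=(X_{k:J},U_J)\ \text{ if }J<n,\qquad Z_k=X_{k:n}\ \text{ if }J=n.$$
This is the state of a machine:

- If $J>k$, the next stroke deletes the first stored output.
- If $J=k<n$, the next stroke draws $U_{k+1}$ from $\tilde P_{Y_{k+1}}(\cdot|U_k)$. It then draws flags and $P$-steps until the next flag or the end of the record.
- The first stroke draws $U_0$, draws $U_1$ from $P_{Y_1}(\cdot|U_0)$, and runs ahead in the same way.

The steps drawn early do not involve the input. The joint law of inputs, flags and hidden states is therefore the product of the same factors as before, and the record law is $p$.

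*Contraction.* Condition on a value of $F_k$. Then $Y_k\to U_k\to Z_k$ is a Markov chain. The hidden states after time $k$ form a Markov chain with kernels
$$\bar P_j(u'|u)=\frac{P_{y_j}(u'|u)\,b_j(u')}{\sum_{u''}P_{y_j}(u''|u)\,b_j(u'')}.$$
Here $b_j(u')$ is the probability of the outputs $x_{j:n}$ from $U_j=u'$ under the fixed inputs. The later factors $w_j$ cancel because they depend only on $F_k$.

Applying the first condition in Eq. (12) to the numerator and the denominator gives $\bar P_j(u'|u)\ge a^2\bar P_j(u'|v)$. Given also the hidden path, the flags are independent. By the second condition, each has probability
$$1-(1-\epsilon)\frac{P(u'|u)}{P_{y_j}(u'|u)}\le1-(1-\epsilon)^2\le2\epsilon .$$

Couple two copies started from different values of $U_k$ so that they meet with probability at least $a^2$ at each step and then stay together. Let $\tau$ count the steps up to and including the meeting, or up to time $n$ if they do not meet. Then $\mathbb E\tau\le a^{-2}$.

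Generate the flags of both copies from common independent uniform variables. The probability of a flag in either copy during these $\tau$ steps is at most $2\epsilon/a^2$. If there is no such flag, both copies give the same $Z_k$. The contraction theorem, averaged over $F_k$, gives
$$I(Y_k;Z_k|F_k)\le\frac{2\epsilon}{a^2}\,I(Y_k;U_k|F_k).$$
Summing and applying Eq. (5) to both machines proves the upper bound in Eq. (13). The lower bound follows from Theorem 1.

*No feedback.* Let $\mu_0$ be the law of $U_0$. Given $Y_{1:k}=y_{1:k}$, the law of $U_k$ is $\mu_k=\mu_0P_{y_1}\cdots P_{y_k}$. Put $\nu_k=\mu_0P^k$, so that
$$\mu_k-\nu_k=(\mu_{k-1}-\nu_{k-1})P+\mu_{k-1}(P_{y_k}-P).$$
The total variation distances $d_k$ between $\mu_k$ and $\nu_k$ satisfy $d_k\le(1-a)d_{k-1}+\epsilon$, so $d_k\le\epsilon/a$. Entrywise, $|P_y-P|\le2\epsilon P$ and $\max_uP(u'|u)\le\nu_k(u')/a$. The same identity then gives
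$$|\mu_k(u')-\nu_k(u')|\le\Big(\frac\epsilon a+2\epsilon\Big)\frac{\nu_k(u')}a\le\frac{3\epsilon}{a^2}\,\nu_k(u').$$
Bounding the divergence by the $\chi^2$ distance,
$$I(U_k;Y_k)\le\max_{y_{1:k}}D(\mu_k\|\nu_k)\le\frac{9\epsilon^2}{a^4}.$$
Thus $L(U)\le9n\epsilon^2/a^4$. Since $T=0$ and $T^\dagger\ge0$, Eq. (13) gives Eq. (14).

*Sharpness.* Let the inputs be independent fair signs. Take $U_k=(V_k,X_k)\in\{\pm1\}^2$ with $U_0$ uniform. For $0<\delta\le1/8$, let
$$P_y(v',x'|v,x)=\tfrac14(1+\delta yv')\Big(1+\tfrac12(1+\delta y)vx'\Big).$$
Equation (12) holds with $a=1/4$ and $\epsilon=4\delta$. Given the inputs, the outputs are independent, $X_1$ is fair, and $X_{k+1}$ has mean $\frac\delta2Y_k(1+\delta Y_{k+1})$.

The mutual information of two fair signs with correlation $c$ is
$$\kappa(c)=\sum_{j\ge1}\frac{c^{2j}}{2j(2j-1)}.$$
Put $c_\pm=\delta(1\pm\delta)/2$. Given $Y_{k:n+1}$, the output $X_k$ is fair and independent of the later outputs. Among $X_{k:n}$, only $X_{k+1}$ therefore carries information on $Y_k$, and
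$$T^\dagger=\tfrac12(n-1)\,[\kappa(c_+)+\kappa(c_-)].$$

For any machine with this record, $Y_{k+1}$ is independent of $(Y_k,Z_k)$. Hence $L=\sum_kI(Z_k;Y_k)$, and for $k<n$ data processing gives
$$I(Z_k;Y_k)\ge I(X_{k+1};Y_k|Y_{k+1}=1)=\kappa(c_+).$$
By Theorem 1,
$$Q_{\min}-T^\dagger\ge\frac{n-1}2\,[\kappa(c_+)-\kappa(c_-)]\ge\frac{(n-1)\delta^3}4=\frac{(n-1)\epsilon^3}{256}.\qquad∎$$
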